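# Optimal block coherence of binary matrices constructed via Generalized Euler Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary sensing matrices with orthogonal blocks are cheap to apply and support the recovery of block sparse signals. Sasmal, Jampana and Sastry obtained such matrices, of size $nk\times n^{t+1}$, from Generalized Euler Squares (GES), and bounded their block coherence by $t/k$ for blocks of length $d$. We show that regrouping the columns improves this bound by a factor of order $d$, and we find the exact optimum. For every GES with $n\ge(4kd^2)^{t+2}$ and $d\ge2$ dividing $n$, the least block coherence is $\sqrt{t^2+1}/(kd)$. For suitable polynomial GES the same value is attained up to $d=n^{1-\varepsilon}$. Finally, for fixed $k,t$, every large row size $m$ and block lengths up to $m^{1-o(1)}$, we construct binary matrices of column weight $k$ with block coherence $t/(kd)$ and $(1-o(1))\binom m{t+1}/\binom k{t+1}$ columns. Both quantities are best possible. In each of these cases, the number of blocks that Block OMP is guaranteed to recover does not depend on $d$.

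## 1. Introduction

Compressed Sensing (CS) recovers a sparse vector from few linear measurements. Sparse binary matrices are attractive for this purpose because they need little storage and no multiplications. Deterministic examples of low coherence have been built from polynomials, optical codes and Euler Squares [2, 3, 4]. When the nonzero entries of the signal come in blocks, recovery guarantees are expressed through the block coherence [5].

Sasmal, Jampana and Sastry [1] introduced Generalized Euler Squares to control both kinds of coherence. A GES$(n,k,t)$ gives a binary $nk\times n^{t+1}$ matrix of coherence at most $t/k$. Their main recovery theorem [1, Section 10] concerns block lengths $d\le k/t$ that divide $n$. It states that the matrix splits into orthogonal blocks with block coherence at most $t/k$. Hence Block Orthogonal Matching Pursuit (BOMP) recovers $s$ blocks whenever

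$$s<\frac12\Big(1+\frac{k}{dt}\Big).\tag{1}$$

This bound holds for any arrangement of the columns into orthogonal blocks, and it gains nothing from the block structure of the signal.

The standard way to gain a factor $d$ is a Kronecker product $P\otimes I_d$ [5, 6, 7]. If $P$ is binary, with column weight $k$ and overlaps at most $t$, the product has block coherence at most $t/(kd)$. With $m$ rows, however, it has only $O(m^{t+1}/d^t)$ columns. For $d=m^{1-\varepsilon}$, restoring order $m^{t+1}$ columns forces the overlap up to $t/\varepsilon$. We show that neither loss is necessary. Our results are the following.

- For $d\ge2$, no grouping of a GES matrix has block coherence below $\sqrt{t^2+1}/(kd)$. Every GES attains this value when $n\ge(4kd^2)^{t+2}$ (Theorems 3.2 and 4.2).
- For fixed $t$ and every GES, the optimum has order $1/(kd)$ when $kd\le n^{1-\varepsilon}$. It is asymptotic to $1/n$ when $kd/(n\ln n)\to\infty$ (Theorem 4.3).
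- For fixed $k,t$, the construction of [1] over suitable fields attains $\sqrt{t^2+1}/(kd)$ for all divisors $2\le d\le n^{1-\varepsilon}$ of $n$ (Theorem 5.1).
- For fixed $k,t$, every large row size $m$ and $d\le m^{1-o(1)}$, block coherence $t/(kd)$ is attained with asymptotically the largest possible number of columns (Theorem 6.1). For $m=nk$, these matrices have more columns than those of [1], with the same column weight and coherence.

Several ideas come from earlier work. The use of spheres to exclude linear and polynomial patterns is due to Behrend [11] and Rankin [12]. Section 6 adapts the geometric construction of Alon, Moitra and Sudakov [8], itself inspired by Fox and Loh [9]. The case $k=2$, $t=1$ of Theorem 6.1 is their theorem on induced matchings, which for fixed $d$ goes back to Frankl and Füredi [10].

Section 2 fixes the notation and Section 3 proves the lower bounds. Section 4 treats arbitrary GES. Sections 5 and 6 construct long blocks, for prime power order and for general row size respectively. Section 7 derives the recovery guarantees, and Section 8 concludes.

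## 2. Basics of block sparse recovery and Generalized Euler Squares

Throughout, $k>t\ge1$ are integers, $|\cdot|$ denotes the Euclidean norm of a vector, and $(x)_j=x(x-1)\cdots(x-j+1)$.

### 2.1 Block coherence of binary matrices

Let $\Phi$ be a binary matrix with $k$ ones in each column. Write $a(u,w)$ for the inner product of columns $u,w$, and say that they *meet* if $a(u,w)>0$. A *grouping of length $d$* is a partition of the columns into blocks of $d$ pairwise orthogonal columns. Put

$$G(B,B')=\big(a(u,w)\big)_{u\in B,\,w\in B'},\qquad \beta=\max_{B\ne B'}\|G(B,B')\|,$$

where $\|\cdot\|$ is the spectral norm. The block coherence [5] of $\Phi/\sqrt k$ is then

$$\mu_B=\frac{\beta}{kd}.$$

In this notation the bound of [1] is $\beta\le dt$.

Let $a(B,w)=\sum_{u\in B}a(u,w)$. The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and largest column sum. Hence

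$$\beta\le\max_B\,\max_{w\notin B}a(B,w).\tag{2}$$

A vector is *block $s$-sparse* if it is supported on at most $s$ blocks.

**Theorem 2.1** ([5]). *Suppose a matrix has orthonormal blocks of length $d$ and $sd<\frac12(\mu_B^{-1}+d)$. Then BOMP and mixed $\ell_2/\ell_1$ minimization recover every block $s$-sparse vector.*

### 2.2 Generalized Euler Squares

A GES$(n,k,t)$ is an array $\mathcal C$ of $N=n^{t+1}$ words of length $k$ over $n$ symbols. We use only two of its properties [1, Section 9].

- **(G1)** Distinct words agree in at most $t$ positions.
- **(G2)** The words fall into $n^t$ *classes* of size $n$, the columns of the array. Distinct words of one class agree nowhere.

By (G1) and counting, the projection onto any $t+1$ positions is a bijection. This gives a third property.

- **(G3)** For $j\le t+1$, exactly $n^{t+1-j}$ words have prescribed symbols in $j$ prescribed positions.

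The GES matrix has a row for each pair (position, symbol). The column of a word $w$ has ones in the rows $(i,w_i)$, so $a(u,w)$ counts agreements. For $d\mid n$, let $\beta_d(\mathcal C)$ be the least $\beta$ over all groupings of length $d$.

For a prime power $n$ and a $k$-set $S\subset\mathbb F_n\setminus\{0\}$, the *polynomial GES* of [1] consists of the evaluations on $S$ of all polynomials of degree at most $t$. Polynomials that differ by a constant belong to the same class.

## 3. Lower bounds on block coherence

The first statement is the usual packing bound.

**Proposition 3.1.** *Suppose a binary matrix with $m$ rows and column weight $k$ has a grouping with $\beta<j$, where $1\le j\le k$ is an integer. Then it has at most $\binom mj/\binom kj$ columns.*

*Proof.* Every entry of $G(B,B')$ is at most $\beta$, and columns of one block are orthogonal. So no $j$ rows lie in the supports of two columns. ∎

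For a complete GES matrix more is true.

**Theorem 3.2.** *For every GES$(n,k,t)$ and every divisor $d\ge2$ of $n$,*

$$\beta_d(\mathcal C)\ge\max\Big\{\sqrt{t^2+1},\ (1-n^{-t})\frac{kd}{n}\Big\}.$$

*Proof.* Take distinct words $u,u'$ in a block $B$. By (G3), some word $w$ agrees with $u$ in positions $1,\dots,t$ and with $u'$ in position $t+1$. This word differs from $u$ and meets it, so it lies in another block $B'$. Its column in $G(B,B')$ has length at least $\sqrt{t^2+1}$.

Next, (G3) gives $\sum_{w\notin B}a(B,w)=kd(n^t-1)$. So for some $B'\neq B$, the entries of $G(B,B')$ sum to at least $kd^2(n^t-1)/N$. The norm of a $d\times d$ matrix is at least its entry sum divided by $d$. ∎

## 4. Block coherence of arbitrary GES matrices

In this section $d\ge2$ divides $n$, and $\gamma=kd/n$.

### 4.1 Random groupings

Take $N/d$ bins with $d$ slots each, and assign the words to the slots by a uniformly random bijection. An *elementary event* $E$ of size $|E|$ prescribes distinct words for $|E|$ slots. Its probability is $1/(N)_{|E|}$.

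We use the local lemma of Lu and Székely [13]. Suppose a family of elementary events has weights $x_E\in[0,1)$ with $\Pr(E)\le x_E\prod(1-x_{E'})$, where the product runs over the members $E'$ incompatible with $E$. Then some bijection avoids every member of the family.

The *load* of a family at a slot $\sigma$ and a word $u$ is the sum of $2^{|E|}/(N-1)_{|E|-1}$ over its members that put $u$ in $\sigma$.

**Lemma 4.1.** *If all loads are at most $1/4$, then some bijection avoids every event of the family.*

*Proof.* Put $x_E=2^{|E|}\Pr(E)$. The events that put $u$ in $\sigma$ have total weight at most $1/(4N)$. Hence the events that use a given slot have total weight at most $1/4$, and the same holds for a given word. An event incompatible with $E$ uses one of its $|E|$ slots or one of its $|E|$ words. Therefore $\prod(1-x_{E'})\ge(3/4)^{2|E|}\ge2^{-|E|}$. ∎

Let $\mathcal F_0$ consist of the events of size two that put two words that meet into one bin. Its loads are at most

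$$\frac{4(d-1)k(n^t-1)}{N-1}\le4\gamma.$$

A bijection that avoids $\mathcal F_0$ defines a grouping.

### 4.2 The exact optimum

**Theorem 4.2.** *If $n\ge(4kd^2)^{t+2}$, then every GES$(n,k,t)$ satisfies $\beta_d(\mathcal C)=\sqrt{t^2+1}$.*

*Proof.* A *link* between two bins consists of a slot of each bin and a position in $\{1,\dots,k\}$. Choose two bins and $t+2$ distinct links between them. Assign distinct words to the slots occurring in these links, subject to two conditions: words in one bin do not meet, and the two words of each link agree at its position. Let $\mathcal F_1$ consist of all events obtained in this way.

We bound the load at $(\sigma,u)$. There are at most $N/d$ choices of the other bin and $\binom{kd^2}{t+2}$ choices of the links. Fix these, and let $j\le2t+4$ be the number of slots involved. Order the slots so that $\sigma$ is first and the second is linked to $\sigma$. Let $b_i$ count the links from the $i$-th slot to earlier slots, so that $\sum_{i\ge2}b_i=t+2$.

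If any valid assignment exists, then $1\le b_2\le t$ by (G1), and so every $b_i\le t+1$. Moreover, the links at one slot have distinct positions, since otherwise two words of the opposite bin would meet. By (G3), the number of assignments is at most

$$\prod_{i=2}^j n^{t+1-b_i}=N^{j-1}n^{-t-2}.$$

Since $N\ge(2t+4)^2$, we have $(N-1)_{j-1}\ge N^{j-1}/2$. The load of $\mathcal F_1$ is therefore at most

$$\frac Nd\cdot\frac{(kd^2)^{t+2}}{(t+2)!}\cdot\frac{2\cdot4^{t+2}}{n^{t+2}}=\frac{2\,(4kd^2)^{t+2}}{d\,(t+2)!\,n}\le\frac16 .$$

As $4\gamma\le1/12$, Lemma 4.1 applies to $\mathcal F_0\cup\mathcal F_1$.

In the resulting grouping, each $G(B,B')$ has integer entries between $0$ and $t$ with sum at most $t+1$. Its squared Frobenius norm is thus at most $t^2+1$. Theorem 3.2 gives the reverse inequality. ∎

### 4.3 General column weight and block length

**Theorem 4.3.** *Let $\mathcal C$ be any GES$(n,k,t)$.*

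*(i) If $n\ge128\,kd$, then $\displaystyle\beta_d(\mathcal C)\le t+\Big\lceil\frac{(t+1)\ln n}{\ln(n/(kd))}\Big\rceil$.*

*(ii) In all cases, $\beta_d(\mathcal C)\le\gamma+\sqrt{2\gamma L}+L$, where $L=2t(t+1)\ln n$.*

*Proof.* (i) Let $h$ denote the ceiling, so that $N\gamma^h\le1$. Call a set $A$ of words *heavy* if some word $w\notin A$ meets all its members and $\sum_{z\in A}a(z,w)\ge t+h+1$. Let $\mathcal F_2$ consist of the events that place a heavy set in slots of one bin.

Fix $(\sigma,u)$ and write $A=\{u\}\cup A'$ with $u\notin A'$. Then $\sum_{z\in A'}a(z,w)\ge h+1$. The placements of $A$ contribute to the load at most

$$2^{|A'|+1}\frac{(d-1)_{|A'|}}{(N-1)_{|A'|}}\le2\Big(\frac{2d}N\Big)^{|A'|}\le2\gamma^{h+1}\prod_{z\in A'}\frac{2d}{N}\,\gamma^{-a(z,w)}.$$

For each $w$, at most $N(k/n)^j/j!$ words $z\ne w$ have $a(z,w)=j$. Summing over $w$ and $A'$, and using $1+x\le e^x$, bounds the load by

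$$2N\gamma^{h+1}\exp\Big(2d\sum_{j\ge1}\frac1{j!}\Big(\frac{k}{n\gamma}\Big)^j\Big)\le2\gamma\exp\big(2d(e^{1/d}-1)\big)\le27\gamma .$$

Since $31\gamma<1/4$, Lemma 4.1 applies to $\mathcal F_0\cup\mathcal F_2$. The resulting grouping has $a(B,w)\le t+h$ whenever $w\notin B$. Now use (2).

(ii) Split each class uniformly at random into blocks of length $d$. If $w\notin B$ lies in the class of $B$, then $a(B,w)=0$. If $w$ lies in another class, the numbers $a(u,w)\in[0,t]$ sum to $k$ as $u$ runs over the class of $B$. So $a(B,w)$ is a sum of $d$ samples without replacement, with mean $\gamma$.

By [14, Theorem 4], its exponential moments are at most those for sampling with replacement, where the variance is at most $t\gamma$. Bernstein's inequality with $y=\sqrt{2\gamma L}+L$ gives

$$\Pr\big(a(B,w)\ge\gamma+y\big)\le\exp\Big(-\frac{y^2}{2t\gamma+2ty/3}\Big)\le e^{-L/t}=N^{-2}.$$

There are fewer than $N^2$ pairs $(B,w)$. A union bound and (2) finish the proof. ∎

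**Remark 4.4.** Together with Theorem 3.2, part (i) shows that $\beta_d(\mathcal C)=\Theta_\varepsilon(t)$ when $kd\le n^{1-\varepsilon}$ and $n$ is large. Part (ii) shows that $\beta_d(\mathcal C)\sim kd/n$ when $\gamma/L\to\infty$.

### 4.4 An explicit grouping

The next grouping needs no randomness. It uses traces of rational functions, as in the theory of Goppa codes.

**Proposition 4.5.** *Let $n=q^r$, where $q$ is a prime power and $r\ge2$. Let $k\le n/2$ and $d=n/q$. Some polynomial GES$(n,k,t)$ has an explicit grouping with $\beta\le rt\lceil k/q\rceil$.*

*Proof.* At least $n/2$ elements $\theta$ generate $\mathbb F_n$ over $\mathbb F_q$, and they form a union of cosets of $\mathbb F_q$. Choose $\lceil k/q\rceil$ of them from different cosets. The sets $S_\theta=\{1/(x-\theta):x\in\mathbb F_q\}$ are disjoint. Take $S$ inside their union.

The blocks are $B=\{f+c:\operatorname{Tr}c=0\}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_q$. For a polynomial $g\notin B$, put $h=g-f$. Then $a(B,g)$ counts the points of $S$ at which $h$ has trace zero. If $h$ is constant, there are none. Otherwise, for $x\in\mathbb F_q$,

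$$\operatorname{Tr}h\Big(\frac1{x-\theta}\Big)=\sum_{j=0}^{r-1}h_j\Big(\frac1{x-\theta^{q^j}}\Big),$$

where $h_j$ is $h$ with its coefficients raised to the power $q^j$. The right side is a rational function of degree at most $rt$ with a pole at $\theta$. It therefore has at most $rt$ zeros. Now use (2). ∎

For $k=q>rt$, the Kronecker product of $I_d$ with DeVore's matrix [2] of degree $rt$ has the same size and the same bound on $\beta$. Its ordinary coherence is $r$ times larger.

## 5. Construction of long blocks for prime power order

Theorem 4.2 requires $d$ to be a small power of $n$. We now reach the same exact value with blocks almost as long as a class.

**Theorem 5.1.** *For all $k>t\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $n=p^r$, where $p\ge C$ is prime and $r\ge C$. Then some polynomial GES$(n,k,t)$ satisfies*

$$\beta_d(\mathcal C)=\sqrt{t^2+1}$$

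*for every divisor $d$ of $n$ with $2\le d\le n^{1-\varepsilon}$.*

Two long blocks may share many rows. We will arrange that $G(B,B')$ splits into small connected components, each lying on a polynomial curve. Three lemmas prepare the construction.

### 5.1 Choice of evaluation points

**Lemma 5.2.** *There is a set $S$ of $k$ positive integers with the following property. If a nonconstant real polynomial of degree at most $t$ is constant on each of the disjoint nonempty sets $S_1,\dots,S_l\subset S$, then $\sum_i(|S_i|-1)\le t-1$.*

*Proof.* Regard the $k$ points as variables. By shrinking the sets, it suffices to exclude each family with $\sum_i(|S_i|-1)=t$.

Constancy of $h$ on $S_i=\{x_0,\dots,x_j\}$ means that the divided differences $h[x_0,x_1],\dots,h[x_0,\dots,x_j]$ vanish. Altogether these are $t$ linear equations in the $t$ nonconstant coefficients of $h$. Their determinant is a polynomial in the points.

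Set all points of $S_i$ equal to $i$. The equations then say that $h'$ has $t$ zeros counted with multiplicity, which forces $h'=0$. So the determinant is not the zero polynomial. Choose distinct positive integers at which none of these finitely many determinants vanishes. ∎

### 5.2 Spherical sets and tilings

For $I\subset\mathbb R^r$, let $D(I)$ be the real span of the differences of elements of $I$.

**Lemma 5.3.** *Let $V\subset\mathbb Z^t$ be finite, and let $H,J$ be positive integers. To every homomorphism $f:\mathbb Z^t\to\mathbb F_p^r$ one can assign a set $I_f\subset\mathbb Z^r\cap[0,p/(2JH))^r$ so that:*

*(a) $|I_f|\ge (p/(2JH))^r\,p^{-|V|r/J}\,(2rp^2)^{-J|V|-1}$;*

*(b) all elements of $I_f$ have the same Euclidean norm;*

*(c) if $z\in\mathbb Z^r\cap D(I_f)\cap D(I_g)$, $\|z\|_\infty<p/(2J)$, and $z\equiv f(v)-g(v)\pmod p$ for some $v\in V$, then $z=0$.*

*Proof.* For $0\le i<J$, let $\ell_i(x)$ be the integer representative of $x\in\mathbb F_p$ in $[ip/J,\ ip/J+p)$. Apply $\ell_i$ to vectors coordinatewise. Say that $x$ is *near cut $i$* if its distance from $ip/J$ in $\mathbb R/p\mathbb Z$ is less than $p/(2J)$. Each $x$ is near at most one cut. If $x$ is not near cut $i$, then

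$$\ell_i(x-z)=\ell_i(x)-z\quad\text{for all integers } |z|<p/(2J).\tag{3}$$

For each $f$ and each $v\in V$, choose a cut $i(f,v)$ near which at most $r/J$ coordinates of $f(v)$ lie. Let $Z(f,v)$ be the set of indices of these coordinates. Let $I_f$ be a largest set of integer points $y$ of the box on which the following are all constant:

- $|y|^2$;
- $\langle y,\ell_i(f(v))\rangle$, for every $0\le i<J$ and $v\in V$;
- $y_j$, for every $j\in\bigcup_{v\in V}Z(f,v)$.

Each quantity of the first two kinds takes at most $2rp^2$ values, and each of the third kind takes at most $p$. This gives (a) and (b).

Let $z$ and $v$ be as in (c), and put $i=i(f,v)$. Since $z\in D(I_f)$, it vanishes on $Z(f,v)$. Applying (3) in the other coordinates gives $\ell_i(g(v))=\ell_i(f(v))-z$. Now $z$ is orthogonal to $\ell_i(f(v))$ because $z\in D(I_f)$, and to $\ell_i(g(v))$ because $z\in D(I_g)$. Hence $|z|^2=0$. ∎

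To use every column, we need sets whose translates tile $\mathbb F_p^r$. We apply the Kakeya bound of [15]: a subset of $\mathbb F_p^r$ that contains a line in every direction has at least $(p/2)^r$ points. Kakeya-type bounds were used for linear hashing in a similar spirit in [16].

**Lemma 5.4.** *Every nonempty $I\subset\mathbb F_p^r$ contains a complete set $I'$ of coset representatives for some subspace, with $|I'|\ge|I|/(2^rp^2)$.*

*Proof.* Put $\alpha=|I|/p^r$, and let $j$ be least with $\alpha p^j>2^r$. The values of a uniformly random affine map $\mathbb F_p^j\to\mathbb F_p^r$ are uniform and pairwise independent. By Chebyshev's inequality, its image misses $I$ with probability at most $1/(\alpha p^j)<2^{-r}$.

Hence there is a subspace $W_0$ of dimension at most $j$ for which the set $\{x:(x+W_0)\cap I=\emptyset\}$ has fewer than $(p/2)^r$ points. This set contains no line in some direction $z$. So every coset of $W=W_0+\mathbb F_pz$ meets $I$. Finally, $|W|\le p^{j+1}\le2^rp^2/\alpha$. ∎

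### 5.3 Proof of Theorem 5.1

**Constants.** Take $S$ from Lemma 5.2, and put $P(x)=(x,x^2,\dots,x^t)$. A *pattern* is a connected bipartite multigraph, with a left and a right side, that has at most $2t+1$ edges. Each edge $e$ carries a label $x_e\in S$. Up to isomorphism there are finitely many patterns.

For a pattern, let $\Lambda$ be the space of rational edge weightings $\lambda$ with $\sum_e\lambda_e=0$. Write $P(\lambda)=\sum_e\lambda_eP(x_e)$. Let $\Lambda_1$ be spanned by the differences $e-e'$ of edges with a common right end. Define $\Lambda_2$ likewise with left ends. By connectedness, $\Lambda=\Lambda_1+\Lambda_2$.

For each pattern, fix a basis with integer entries of

$$\Omega=\{(\lambda_1,\lambda_2)\in\Lambda_1\times\Lambda_2:\ P(\lambda_1+\lambda_2)=0\}.$$

Let $V$ consist of $0$ and the vectors $P(\lambda_2)$ arising from all these basis elements. Let the integer $H\ge1$ bound all the corresponding $\|\lambda_1\|_1$ and $\|\lambda_2\|_1$. Put $J=\lceil3|V|/\varepsilon\rceil$. These choices depend only on $k,t,\varepsilon$.

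**The grouping.** Let $p>\max S$, and use $S\subset\mathbb F_p$ as the set of evaluation points. Identify $\mathbb F_n$ with $\mathbb F_p^r$. The polynomial $c+f_1x+\dots+f_tx^t$ gives the word $(c+f(P(x)))_{x\in S}$, where $f(v)=\sum_iv_if_i$. So the classes are indexed by the homomorphisms $f:\mathbb Z^t\to\mathbb F_p^r$.

Take $I_f$ from Lemma 5.3. It reduces injectively modulo $p$, so Lemma 5.4 gives $I'_f\subset I_f$ with

$$|I'_f|\ge n\cdot(4JH)^{-r}\cdot n^{-\varepsilon/3}\cdot(2rp^2)^{-J|V|-2}.$$

For $p,r\ge C$ with $C$ large, the second and fourth factors are each at least $n^{-\varepsilon/3}$. Thus $|I'_f|\ge n^{1-\varepsilon}$. Both $d$ and $|I'_f|$ are powers of $p$, so $d$ divides $|I'_f|$. In the class $f$, partition the constant terms into translates of $I'_f$, and cut each translate into blocks of length $d$.

**The graph of two blocks.** If $B\neq B'$ lie in one class, then $G(B,B')=0$. Suppose they lie in classes $f\ne g$. Write the constant terms in $B$ as $b+y$ with $y\in I_f$, and those in $B'$ as $b'+y'$ with $y'\in I_g$.

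Form a bipartite multigraph with left side $B$ and right side $B'$. It has one edge for each agreement, labelled by the evaluation point. An edge $e$ with ends $y_e,y'_e$ satisfies

$$y'_e-y_e\equiv b-b'+(f-g)(P(x_e))\pmod p.\tag{4}$$

*Claim. For every connected subgraph with at most $2t+1$ edges, there is a polynomial map $\psi:\mathbb R\to\mathbb R^{2r}$ of degree at most $t$ with $\psi(x_e)=(y_e,y'_e)$ for all its edges.*

The subgraph is a pattern. For $\lambda\in\Lambda$ put

$$Y(\lambda)=\sum_e\lambda_ey_e\in D(I_f),\qquad Y'(\lambda)=\sum_e\lambda_ey'_e\in D(I_g).$$

Then $Y'$ vanishes on $\Lambda_1$ and $Y$ vanishes on $\Lambda_2$. By (4), every integer $\lambda\in\Lambda$ satisfies $Y'(\lambda)-Y(\lambda)\equiv(f-g)(P(\lambda))$.

Take a basis element $(\lambda_1,\lambda_2)$ of $\Omega$, and put $v=P(\lambda_2)=-P(\lambda_1)\in V$. We obtain

$$Y(\lambda_1)\equiv(f-g)(v)\equiv Y'(\lambda_2)\pmod p.$$

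Both integer vectors have maximum norm less than $p/(2J)$, so they are equal. By Lemma 5.3(c), they are zero.

By linearity and $\Lambda=\Lambda_1+\Lambda_2$, every $\lambda\in\Lambda$ with $P(\lambda)=0$ has $Y(\lambda)=Y'(\lambda)=0$. In other words, every affine dependence among the points $P(x_e)$ also holds among the points $(y_e,y'_e)$. So some affine map sends each $P(x_e)$ to $(y_e,y'_e)$. Its composition with $P$ is the required $\psi$, and the claim follows.

**Size of a component.** In such a subgraph the label of an edge determines its ends, so all labels are distinct. By Lemma 5.3(b), the points $\psi(x_e)$ lie on a sphere $|z|^2=R$.

If $\psi$ is constant, all edges join the same two words, and there are at most $t$ of them. Otherwise $|\psi(x)|^2-R$ is a nonzero polynomial of degree at most $2t$, and there are at most $2t$ edges. Thus no connected subgraph has $2t+1$ edges. Every component therefore has at most $2t$ edges, and the claim applies to the whole component.

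**Norm of a component.** After permuting rows and columns, $G(B,B')$ is the direct sum of the matrices of its components. Let $a_1,\dots,a_l$ be the nonzero entries of one of them. It suffices to prove $\sum a_i^2\le t^2+1$.

This is clear for $l\le1$. For $l\ge2$, the map $\psi$ is nonconstant, and it is constant on disjoint label sets $S_i$ of sizes $a_i$. Lemma 5.2, applied to a nonconstant coordinate of $\psi$, gives $\sum(a_i-1)\le t-1$.

If every $a_i\le t-1$, then

$$\sum a_i^2=\sum a_i(a_i-1)+\sum a_i\le(t-1)^2+2t=t^2+1.$$

Otherwise we may assume $a_1=t$, and then all other $a_i$ equal $1$. Since $\psi$ is constant on $t$ points,

$$\psi(x)=z_0+z_1\prod_{\xi\in S_1}(x-\xi)$$

for some vectors $z_0,z_1$. So $\psi$ takes its values on a line. A line meets a sphere in at most two points, so $l=2$ and $\sum a_i^2=t^2+1$.

Hence $\beta\le\sqrt{t^2+1}$, and Theorem 3.2 gives equality. ∎

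## 6. Construction of binary matrices for general row size

The bound $\sqrt{t^2+1}$ depends on every word of the GES being present. Deleting a vanishing fraction of the words lowers it to $t$. Overlaying copies of what remains then gives the largest possible number of columns.

We use Rödl's theorem [17]. For fixed $k,t$ and $M\to\infty$, there is a family of $(1-o(1))\binom M{t+1}/\binom k{t+1}$ subsets of size $k$ of an $M$-set, any two of which share at most $t$ points.

**Theorem 6.1.** *Fix $k>t\ge1$. For every sufficiently large $m$ and every*

$$1\le d\le m^{\,1-6\ln(10k)/\ln\ln m},$$

*there is a binary matrix with $m$ rows, column weight $k$ and*

$$(1-o(1))\binom m{t+1}\Big/\binom k{t+1}$$

*columns that has a grouping of length $d$ with block coherence $t/(kd)$. The $o(1)$ is uniform in $d$.*

*Proof.* Choose a prime $p$ between $(\ln m)^{1/5}$ and $2(\ln m)^{1/5}$. Put

$$r=\lfloor\log_pm\rfloor-1,\qquad n=p^r,\qquad M=\lfloor m/n\rfloor.$$

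Then $m/p^2<n\le m/p$, so $M\to\infty$ and $Mn=(1-o(1))m$. Also $r\le5\ln m/\ln\ln m$ and $p^4/r\to0$.

Take the polynomial GES$(n,k,t)$ with evaluation points $1,\dots,k$. Represent each symbol of $\mathbb F_n\cong\mathbb F_p^r$ by an integer vector with entries in $[-(p-1)/2,(p-1)/2]$.

**Deleting words.** Call a word $w$ *typical* if $|\langle w_i,w_j\rangle|\le r$ for all $i\ne j$. By (G3), two symbols of a random word are independent and uniform. Their inner product has mean zero and variance at most $rp^4$. By Chebyshev's inequality, at most a fraction $k^2p^4/r=o(1)$ of the words are atypical. Delete them.

**Forming blocks.** The number of $\Delta\in\mathbb Z^r$ with $|\Delta|^2\le4r$ is at most

$$e^{r/2}\Big(\sum_{x\in\mathbb Z}e^{-x^2/8}\Big)^r\le\big(\sqrt e\,(1+\sqrt{8\pi})\big)^r<10^r.$$

So the symbols can be coloured greedily with $10^r$ colours in such a way that distinct symbols of one colour have squared distance greater than $4r$.

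The *type* of a word $w$ consists of the colour of $w_1$, the integer vectors $w_i-w_1$, and the numbers $|w_i|^2$, for $1\le i\le k$. Fix a class, and let one coordinate of the constant term run once around $\mathbb F_p$. The corresponding coordinates of the differences $w_i-w_1$ change only when one of the $k$ representatives wraps around. They therefore take at most $k$ joint values. Hence a class contains at most $(10k)^r(rp^2)^k$ types.

Within each class, cut the typical words of each type into blocks of length $d$ and discard the remainder. The fraction of all words discarded in this step is at most

$$\frac{d\,(10k)^r(rp^2)^k}{n}\le p^2(rp^2)^k\,m^{-\ln(10k)/\ln\ln m}=o(1).$$

Let $w\ne w'$ lie in one block. Then $w'_i=w_i+\Delta$ for all $i$, with a single integer vector $\Delta$ satisfying $|\Delta|^2>4r$. Since $|w'_i|=|w_i|$, we have $\langle w_i,\Delta\rangle=-|\Delta|^2/2$. Thus, for $i\ne j$,

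$$\langle w_i,w'_j\rangle=\langle w_i,w_j\rangle-\tfrac12|\Delta|^2<-r.\tag{5}$$

**Overlaying copies.** Divide $Mn$ of the rows into $M$ parts, each indexed by the symbols. Leave the other rows zero. For each $k$-set in a Rödl family on the parts, place a copy of the retained words, with their blocks, on these $k$ parts. The number of columns is

$$(1-o(1))\,n^{t+1}\binom M{t+1}\Big/\binom k{t+1}=(1-o(1))\binom m{t+1}\Big/\binom k{t+1}.$$

Any two columns share at most $t$ rows. Within a copy this is (G1), and different copies share at most $t$ parts.

Suppose a column $z$ meets two different columns $w,w'$ of one block. Each column has at most one row in each part, and $w,w'$ are orthogonal. So $z$ meets them in different parts. The word of $z$ then contains symbols $w_i$ and $w'_j$, with $i\ne j$, in two different positions. By (5) it is atypical, a contradiction.

Therefore every $G(B,B')$ has at most one nonzero entry in each row and each column, and so $\beta\le t$. Equality holds because, by Proposition 3.1, $\beta<t$ allows only $O(m^t)$ columns. ∎

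**Remark 6.2.** The number of columns is asymptotically maximal by Proposition 3.1, even if block coherence anywhere below $(t+1)/(kd)$ is allowed.

**Remark 6.3.** For $t=1$, the range of $d$ cannot be extended to $d\ge\delta m$ with $\delta>0$ fixed. Choose two rows from the support of each column and regard them as an edge. If $\beta\le1$, these edges are distinct and each block is an induced matching. There are $O(m)$ blocks. By the Ruzsa–Szemerédi theorem [18], a graph on $m$ vertices that is a union of $O(m)$ induced matchings has $o(m^2)$ edges.

## 7. Recovery guarantees for block sparse signals

Since $\mu_B=\beta/(kd)$, the condition of Theorem 2.1 reads $s<\frac12(1+k/\beta)$. The preceding sections therefore give the following replacement for (1).

**Theorem 7.1.** *BOMP and mixed $\ell_2/\ell_1$ minimization recover every block $s$-sparse vector $x$ from $\Phi x/\sqrt k$ in each of the following cases.*

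*(i) $\Phi$ is a GES matrix grouped as in Theorem 4.2 or Theorem 5.1, and*

$$s<\frac12\Big(1+\frac k{\sqrt{t^2+1}}\Big).$$

*(ii) $\Phi$ is any GES matrix with $kd\le\min\{n^{1-\varepsilon},n/128\}$, grouped as in Theorem 4.3(i), and*

$$s<\frac12\Big(1+\frac k{t+\lceil(t+1)/\varepsilon\rceil}\Big).$$

*(iii) $\Phi$ is the matrix of Theorem 6.1, and*

$$s<\frac12\Big(1+\frac kt\Big).$$

Condition (iii) is (1) with $d=1$. Thus the guarantee covers as many whole blocks as (1) covers single entries.

**Example 7.2.** Take $t=1$, $k=100$, $d=8$ and $n=2^r$ with $r\ge44$. Condition (1) covers $6$ blocks, while Theorem 7.1(i) covers $35$ with the same columns. Next take $q=k=d=101$, $r=2$ and $t=1$ in Proposition 4.5. The explicit grouping has $\beta\le2$ and covers $25$ blocks of length $101$, while (1) covers none.

**Remark 7.3.** Let $\delta_s$ be the restricted isometry constant of $\Phi/\sqrt k$ over block $s$-sparse vectors. For a GES matrix and $s\le n$,

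$$\frac{(s-1)t}k\le\delta_s\le\frac{(s-1)\beta}k.$$

The upper bound is the block Gershgorin estimate. For the lower bound, take $s$ words with the same first $t$ symbols. The sum of their normalized columns has squared length $s(1+(s-1)t/k)$. So in case (i), $\delta_s$ is within a factor $\sqrt{1+t^{-2}}$ of its value for blocks of length one.

## 8. Concluding Remarks

We have determined the least block coherence of every GES matrix of sufficiently large order, and shown that suitable polynomial GES keep this value for blocks of nearly linear length. For general binary matrices of fixed column weight, we have determined asymptotically the largest number of columns compatible with block coherence $t/(kd)$.

Some questions remain. Theorems 4.2 and 4.3 are probabilistic, and Theorems 5.1 and 6.1 keep $k$ and $t$ fixed and need very large sizes. For fixed $t$ and $n^{1-o(1)}\le kd\le n\ln n$, our bounds for an arbitrary GES differ by a factor $O(\ln n)$. Finally, the conditions of Theorem 7.1 are sufficient, and we do not claim that they are the exact thresholds of either algorithm.

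## References

1. P. Sasmal, P. Jampana, C. S. Sastry, Sparse recovery guarantees for block orthogonal binary matrices constructed via Generalized Euler Squares, arXiv:1907.07396 (2019).
2. R. A. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity 23 (2007).
3. A. Amini, F. Marvasti, Deterministic construction of binary, bipolar, and ternary compressed sensing matrices, IEEE Trans. Inform. Theory 57 (2011).
4. R. R. Naidu, P. Jampana, C. S. Sastry, Deterministic compressed sensing matrices: construction via Euler Squares and applications, IEEE Trans. Signal Process. 64 (2016).
5. Y. C. Eldar, P. Kuppinger, H. Bölcskei, Block-sparse signals: uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (2010).
6. R. Calderbank, A. Thompson, Y. Xie, On block coherence of frames, Appl. Comput. Harmon. Anal. 38 (2015).
7. P. W. H. Lemmens, J. J. Seidel, Equi-isoclinic subspaces of Euclidean spaces, Indag. Math. 35 (1973).
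8. N. Alon, A. Moitra, B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, J. Eur. Math. Soc. 15 (2013).
9. J. Fox, P.-S. Loh, On a problem of Erdős and Rothschild on edges in triangles, Combinatorica 32 (2012).
10. P. Frankl, Z. Füredi, Colored packing of sets, Ann. Discrete Math. 34 (1987).
11. F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. USA 32 (1946).
12. R. A. Rankin, Sets of integers containing not more than a given number of terms in arithmetical progression, Proc. Roy. Soc. Edinburgh Sect. A 65 (1961).
13. L. Lu, L. Székely, Using Lovász Local Lemma in the space of random injections, Electron. J. Combin. 14 (2007), R63.
14. W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
15. Z. Dvir, S. Kopparty, S. Saraf, M. Sudan, Extensions to the method of multiplicities, with applications to Kakeya sets and mergers, SIAM J. Comput. 42 (2013).
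16. M. Dhar, Z. Dvir, Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds, Proc. FOCS 2022.
17. V. Rödl, On a packing and covering problem, European J. Combin. 6 (1985).
18. I. Z. Ruzsa, E. Szemerédi, Triple systems with no six points carrying three triangles, Colloq. Math. Soc. János Bolyai 18 (1978).
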